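# Automatic generation of approximation schemes for monotone dynamic programs made faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon and Halman proved that a dynamic program (DP) made of $N$ monotone univariate functions admits an FPTAS under four simple conditions. The number of evaluations made by their scheme grows as $N^2/\epsilon$. We improve on this in two ways.

First, call a recursion *monotone affine* if it is affine, has explicit nonnegative coefficients, and preserves monotonicity. Let $D$ be the depth of the DP, and let $H-1$ be the largest number of other recursions on one dependency chain. For recursions that can be evaluated exactly, a randomized scheme replaces $N^2$ by $NH\lceil D/H\rceil^{1/3+o(1)}$. For $T$ monotone affine stages this gives $T^{4/3+o(1)}$ in place of $T^2$. If only one value of such a DP is wanted, the dependence on the error drops to $\epsilon^{-2/3}$.

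Second, for stochastic Bellman equations with explicit distributions and monotone costs, transitions and cost-to-go functions, a deterministic scheme reduces the time from $T^3/\epsilon^2$ to $T^2/\epsilon^2$.

These bounds omit logarithmic factors and assume unit-cost real arithmetic. In the oracle model, we prove that the exponents $4/3$ and $2/3$ are optimal and require randomization, and that $T^2/\epsilon^2$ is optimal for deterministic algorithms.

**Keywords:** Dynamic programming, FPTAS, randomized approximation schemes, $K$-approximation sets and functions.

## 1 Introduction

**Monotone dynamic programs and approximation.** Many multi-stage problems lead to a DP with few functions, each defined on an exponentially large ordered set. Alon and Halman [AH19], extending Halman et al. [HKL⁺14], gave a general method for turning such a DP into a fully polynomial time approximation scheme (FPTAS).

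Let $N$ be the number of functions, $U_{\mathcal S}$ a bound on their domain sizes, and $U_z$ a bound on the ratio between their positive values. For a *direct* DP, whose recursion can be evaluated exactly in time $t_f$, Theorem 3.1 of [AH19] gives running time
$$\tilde O\left(t_f\,N^2\epsilon^{-1}\log U_z\log U_{\mathcal S}\right).$$
Their Theorem 3.2 treats *indirect* DPs, whose recursion is itself approximated. For a $T$-period Bellman equation with exponentially many actions, the resulting time grows as $T^3/\epsilon^2$.

**Our results.** Table 1 compares these bounds with ours. The terms used in it are defined in Section 3.1.

| DP and type of our algorithm | [AH19] | This paper | Oracle lower bound |
|---|---|---|---|
| Direct; randomized | $N^2R/\epsilon$ | $NH\lceil D/H\rceil^{1/3+o(1)}R/\epsilon$ | |
| $T$ monotone affine stages, all values; randomized | $T^2R/\epsilon$ | $T^{4/3+o(1)}R/\epsilon$ | $(T^2R/\epsilon)^{2/3}$ |
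| The same, one value, $\epsilon\le R^{-1/2}$; randomized | $T^2R/\epsilon$ | $T^{o(1)}(T^2R/\epsilon)^{2/3}$ | $(T^2R/\epsilon)^{2/3}$ |
| Direct; deterministic | $N^2R/\epsilon$ | $NDR/\epsilon$ | $N^2R/\epsilon$ if $D=N$ |
| Monotone Bellman equation; deterministic | $T^3R^2/\epsilon^2$ | $T^2R^2/\epsilon^2$ | $T^2/\epsilon^2$ |

Table 1: Here $R=\log U_z$. Oracle costs, support sizes and other logarithmic factors are omitted. The lower bounds hold in the parameter ranges of Theorem 3.10.

**Our contribution.** There are three contributions.

First, Theorem 3.5 applies to every direct DP. Up to the factors hidden by $\tilde O$, it is never slower than the scheme of [AH19], and it is polynomially faster whenever $H\le N^{1-\Omega(1)}$. It gives no gain when $H$ is of order $N$, as in the usual 0/1 knapsack recursion.

Second, Theorem 3.7 extends this bound to indirect DPs and asks less of the auxiliary scheme. This saves a factor of $T$, without randomization, for monotone Bellman equations.

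Third, Theorem 3.10 shows that the quadratic bound of [AH19] is essentially optimal for deterministic oracle algorithms when $D=N$. It also shows that $4/3$ is the correct exponent for randomized algorithms on monotone affine DPs.

**Previous approaches to FPTAS design.** The schemes of [HKL⁺14, AH19] compress each of the $N$ functions with relative error about $\epsilon/N$, which accounts for the factor $N^2$. Later, Alon and Halman [AH22] gave a framework for strongly polynomial schemes. Henzinger et al. [HNRS23] treated monotone DPs built from a fixed set of operations, also under updates, and accounted for errors along the dependency graph. The elementary fourth row of Table 1 uses the same idea. We know of no earlier bound that is subquadratic in $T$ for general monotone affine DPs.

Particular problems can be solved much faster. Knapsack solutions can be counted approximately in randomized time $\tilde O(n/\epsilon^2)$ [JPS26], and in time almost linear in $n+1/\epsilon$ [CMMZ26]. Those algorithms use the convolution structure of the problem, which our model does not assume.

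**Our approach.** We round the affine stages at random, with relative error about $\epsilon D^{-1/3}$. Such errors are too large to be left to accumulate. We therefore recompute a sparse random set of functions by sampling paths of the recursion, guided by the rounded functions. The main point is that the sampling variance is of second order in the rounding error. Balancing the cost of rounding against the cost of sampling gives the exponent $1/3$.

Several ingredients are classical:

- Dyer [Dye03] combined random rounding with sampling from a DP table.
- Weighted random paths are due to Knuth [Knu75]. Particle splitting goes back to [KH51]; see also [AV94].
- Approximate value functions guide particles in controlled sequential Monte Carlo [HBDD20].
- Our random levels are those of a skip list [Pug90].
- The power $\epsilon^{-2/3}$ occurs in the randomized integration of a single monotone function [Nov92].

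For Bellman equations, we discretize the actions according to the single-period cost, where [AH19] uses the cost-to-go function. Errors in these costs do not accumulate, by the summation rule of [HKL⁺14]. Geometric rounding of knapsack profits [Law79] rests on the same fact.

**Organization of the paper.** Section 2 provides two compression routines. Section 3 contains the model, the algorithms, examples and the lower bounds. The lower bounds are proved in the appendix.

## 2 K-approximation sets and functions

**Notation.** A function or number $\tilde\varphi$ is a *$K$-approximation* of $\varphi$ if $\varphi\le\tilde\varphi\le K\varphi$. We write $\log x$ for $\max\{1,\log_2x\}$, and $\|X\|_p=(E|X|^p)^{1/p}$. Step functions are stored as sorted arrays.

Real arithmetic, including $\exp$, $\ln$ and rounding, has unit cost. So do drawing a uniform number in $[0,1)$ and accessing the $k$th element of a state or action space.

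In this section, $\varphi:\mathcal S\to\{0\}\cup[z^{\min},z^{\max}]$ is nondecreasing and the bounds $0<z^{\min}\le z^{\max}$ are known. We assume $|\mathcal S|\le U_{\mathcal S}$ and put $U_z=\max\{2,z^{\max}/z^{\min}\}$.

**Proposition 2.1** ([HKL⁺14, Prop. 4.7], [AH19, Prop. 2.7]). *Let $1<K,L\le2$. Given an oracle for a possibly non-monotone $L$-approximation of $\varphi$, one can deterministically construct a nondecreasing $KL$-approximation of $\varphi$ with $O(\log_KU_z)$ steps. This takes $O(\log_KU_z\log U_{\mathcal S})$ oracle calls and other operations.*

Our randomized oracles will be reliable on any small set of states fixed in advance. We therefore need a routine whose queries stay in such a set. Call an answer $\hat\varphi(w)$ *accurate* if $e^{-\gamma}\varphi(w)\le\hat\varphi(w)\le e^{\gamma}\varphi(w)$.

**Algorithm 1.** Function NoisyCompress$(\gamma)$

1. For each $\tau=z^{\min}e^{k\gamma}$ with $k=-3,\dots,\lceil\gamma^{-1}\ln U_z\rceil+3$, run a binary search over $\mathcal S$. At a probe $w$, go left if $\hat\varphi(w)>e^\gamma\tau$, go right if $\hat\varphi(w)<e^{-\gamma}\tau$, and otherwise stop.
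2. From each search, record the probe at which it stopped, with its answer. If it never stopped, record the last probe at which it went right, if there is one.
3. Return $\tilde\varphi(x)=\min\big(\{z^{\max}\}\cup\{e^\gamma\hat\varphi(w): w\ge x\text{ is recorded}\}\big)$.

**Proposition 2.2.** *Let $0<\gamma\le1$. Algorithm 1 makes $O(\gamma^{-1}\log U_z\log U_{\mathcal S})$ queries and returns a nondecreasing function with $O(\gamma^{-1}\log U_z)$ steps. There is a set $C(\varphi,\gamma)$ of size $O(\gamma^{-1}\log U_z\log U_{\mathcal S})$, independent of the answers, that contains every query preceded only by accurate answers. If all answers are accurate, then $\tilde\varphi$ is an $e^{7\gamma}$-approximation of $\varphi$.*

**Proof.** The first assertion is immediate. With accurate answers, going left implies $\varphi(w)>\tau$ and going right implies $\varphi(w)<\tau$. The probes therefore form a prefix of those of an exact binary search for $\tau$. Let $C(\varphi,\gamma)$ consist of the probes of these exact searches.

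Suppose all answers are accurate. Then $\tilde\varphi\ge\varphi$. If $\varphi(x)>0$, choose a threshold with $e^{2\gamma}\varphi(x)<\tau\le e^{3\gamma}\varphi(x)$. If its search stops at $w$, then $\varphi(x)<\varphi(w)\le e^{5\gamma}\varphi(x)$. Otherwise it records the largest $w$ with $\varphi(w)<\tau$. In both cases $w\ge x$ and $e^\gamma\hat\varphi(w)\le e^{7\gamma}\varphi(x)$.

If $\varphi(x)=0$, the search with $k=-3$ never stops and records the last zero of $\varphi$. Hence $\tilde\varphi(x)=0$. □

## 3 Model and approximation schemes

### 3.1 The model

We consider functions $z_i:\mathcal S_i\to\mathbb R^+$ on finite ordered sets, defined by
$$z_i(I)=f_i\big(I,\{z_j\}_{j\in \mathrm{Pred}(i)}\big),\qquad \mathrm{Pred}(i)\subseteq\{1,\dots,i-1\},\quad i=1,\dots,N.\tag{1}$$
A *chain* is a sequence of indices, each a predecessor of the next. The *depth* $D$ is the largest number of indices in a chain. The model of [AH19], with periods $0,\dots,T$ and $m$ stages per period, has $N=m(T+1)$ and $D\le m+T$.

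**Condition 1 (monotonicity).** Each $z_i$ is monotone in a known direction. By reversing the order of $\mathcal S_i$ where needed, we take it to be nondecreasing.

**Condition 2 (size).** All positive values lie between known bounds $z^{\min}$ and $z^{\max}$, and $|\mathcal S_i|\le U_{\mathcal S}$. Both $\log U_z$ and $\log U_{\mathcal S}$ are polynomial in the input size.

**Condition 3 (invariance).** Substituting $L$-approximations of the predecessors into $f_i$ yields an $L$-approximation of $z_i$.

**Condition 4 (evaluation).** Counting a query to a predecessor as one step, each $f_i$ satisfies one of the following.

(i) It can be evaluated exactly in polynomial time $t_f$.

(ii) Given $0<\delta,\epsilon'\le1$ and monotone $L$-approximations of the predecessors, a deterministic routine returns a $(1+\delta)\max\{L,1+\epsilon'\}$-approximation of $z_i(I)$. Its time $t_{\bar f}(\delta,\epsilon')$ is polynomial in the input size, $1/\delta$ and $1/\epsilon'$.

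These are the conditions of [AH19], except that 4(ii) is weaker: the original requires the ratio $(1+\delta)L$. A DP satisfying them is *direct* if 4(i) always applies, and *indirect* otherwise.

**Definition 3.1.** The recursion $f_i$ is *monotone affine*, or *affine* for short, if both of the following hold.

(a) For each state $I$, one can list in time $t_f$ numbers $b,a_k\ge0$ and pairs $(j_k,I_k)$ such that $f_i(I,\{y_j\})=b+\sum_ka_ky_{j_k}(I_k)$ for all nonnegative functions $y_j$.

(b) The function $f_i(\cdot,\{y_j\})$ is nondecreasing whenever all $y_j$ are nonnegative and nondecreasing.

Property (b) is the situation described in Remark 3 of [AH19]. We are always free to treat an affine recursion as non-affine.

Over all chains ending at $i$, let $d_i$ be the largest number of indices and $h_i$ the largest number of non-affine recursions. One pass over the predecessor lists gives these labels, and we regard them as part of the formulation. Put $H=1+\max_ih_i$, so that $H\le D+1$.

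Throughout, $0<\epsilon<1$. The notation $\tilde O$ hides powers of $\log(N\epsilon^{-1}\log U_z\log U_{\mathcal S})$, and $d^{o(1)}$ stands for $2^{O(\sqrt{\log d})}$.

### 3.2 Sampling paths of an affine DP

In Sections 3.2 and 3.3 every recursion is affine. A *node* is a pair $v=(i,I)$, and $z(v)=z_i(I)$. We add a sink $\bot$ with $z(\bot)=1$ to carry the constant terms. Then (1) becomes
$$z(v)=\sum_ua(v,u)z(u),\qquad a(v,u)\ge0.$$

For $z(v)>0$, the *true path* from $v$ is the Markov chain with transitions
$$P^*(u,u')=a(u,u')z(u')/z(u).$$
It meets each function at most once and reaches $\bot$ within $D$ steps. We write $E^*$ for expectation over this path. It is used only in the analysis, and its law does not depend on the random choices of any algorithm.

A *guide* is a nonnegative function $g$ on the nodes with $g(\bot)=1$ and the same zeros as $z$. Put
$$\bar g(u)=\sum_{u'}a(u,u')g(u'),\qquad P(u,u')=a(u,u')g(u')/\bar g(u).$$
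Let $\mathrm{kl}(u)=\sum_{u'}P^*(u,u')\ln\frac{P^*(u,u')}{P(u,u')}\ge0$. For the true path $\pi=(v_0,\dots,v_k=\bot)$ from $v$, define
$$\mathrm{KL}(v)=E^*\ln\frac{P^*(\pi)}{P(\pi)}=E^*\sum_{t<k}\mathrm{kl}(v_t).$$
Let $\mathcal T$ be a set of nodes that contains $\bot$ but not $v$. We denote by $\mathrm{len}(v,\mathcal T)$ the expected number of steps that the true path takes to reach $\mathcal T$.

**Algorithm 2.** Function Split$(v,\mathcal T)$

1. If $\bar g(v)=0$, return $0$. Otherwise place one particle of weight $1$ at $v$.
2. While some particle, of weight $w$, is at a node $u\notin\mathcal T$:
   - *Move.* Send it to $u'$ drawn from $P(u,\cdot)$, with new weight $w'=w\bar g(u)/g(u')$. Put $\mu=w'g(u')/\bar g(v)$.
   - *Resample.* If $u'\notin\mathcal T$ and $\mu\notin[1/64,64]$, replace it by $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ particles of weight $w'/\mu$, so that their expected number is $\mu$.
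3. Return the sum of $wg(u)$ over all particles $(u,w)$.

**Proposition 3.2.** *Let $0<\gamma\le1$, $\kappa>0$, $p\ge1$ and $z(v)>0$. On the functions preceding that of $v$, suppose that $z/2\le g\le2z$ everywhere and $z\le g\le e^\gamma z$ on $\mathcal T$. Suppose also that $\mathrm{KL}(v)\le\kappa$.*

*Let* Estimate$(v,\mathcal T,\gamma)$ *be the median of $\Theta(p)$ averages of $\Theta(\lceil\kappa/\gamma^2\rceil)$ independent runs of* Split. *With suitable constants, it lies in $[e^{-\gamma}z(v),e^{2\gamma}z(v)]$ with probability at least $1-e^{-p}$. One run makes $O(\mathrm{len}(v,\mathcal T))$ moves in expectation.*

**Proof.** Define the *worth* of a particle $(u,w)$ as $\omega=wz(u)/z(v)$, and let $X$ be the final total worth. A run returns a number in $[z(v)X,e^\gamma z(v)X]$. We show that $EX=1$ and $\operatorname{Var}X=O(\kappa)$. The accuracy claim then follows from Chebyshev's inequality and the usual bound for medians.

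A move from $u$ to $u'$ multiplies the worth by $\rho=P^*(u,u')/P(u,u')$, whose mean is $1$. Resampling also preserves expected worth. The total worth is therefore a martingale, and $EX=1$. By induction along the dependency order, the expected total worth of the particles that move from $u$ equals the probability $\nu(u)$ that the true path visits $u$ before reaching $\mathcal T$.

The hypothesis gives $z/2\le\bar g\le2z$ at $v$ and at all earlier nodes. Hence $\rho\le4$ and $\mu/\omega\in[1/4,4]$. A particle is thus created with worth in $[1/4,4]$, and it moves only with worth in $[2^{-8},2^8]$. The expected number of moves is at most $2^8\sum_u\nu(u)=2^8\,\mathrm{len}(v,\mathcal T)$.

On $(0,4]$ we have $(\rho-1)^2\le8(\rho\ln\rho-\rho+1)$, since the expression in parentheses vanishes to first order at $1$ and has second derivative at least $1/4$. A move from $u$ therefore has conditional variance at most $8\omega^2\mathrm{kl}(u)\le2^{11}\omega\,\mathrm{kl}(u)$. The expected sum $V$ of the conditional variances of all moves satisfies
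$$V\le2^{11}\sum_u\nu(u)\,\mathrm{kl}(u)\le2^{11}\kappa.$$

It remains to account for resampling. Follow one particle from its creation until it is resampled or enters $\mathcal T$. During this period its worth is a martingale. Consequently, the squared net changes in worth, summed over all particles, have expectation $V$.

A particle that is resampled has worth below $1/16$ or above $16$, so its net change exceeds $1/8$. The expected number of resamplings is therefore at most $64V$. Each has conditional variance at most $(\omega/\mu)^2/4\le4$. Hence $\operatorname{Var}X\le257V$. □

### 3.3 A scheme for affine DPs

Algorithm 3 builds a guide one function at a time. Fix $0<\alpha\le1/10$ and sufficiently large constants $c,c'$, and set
$$p=\lceil c\ln(ND\alpha^{-1}\log U_z\log U_{\mathcal S})\rceil,\qquad q=D^{-2/3},\qquad \eta=\frac{\alpha\sqrt q}{2p},$$
$$\Lambda=\lceil\sqrt{\log D}\,\rceil,\qquad B=2^\Lambda,\qquad \gamma_\ell=16^{1-\ell}\alpha,\qquad \kappa=c'\alpha^2(p+D^{1/3}).$$
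Any upper bound on the depth may serve as $D$. Note that $B^\Lambda\ge D$.

**Algorithm 3.** Function AffineDP$(\alpha)$

1. For $i=1,\dots,N$:
   - Independently draw $\theta_i$ uniformly from $[0,1)$, and a level $\lambda_i\in\{0,\dots,\Lambda\}$ with $\Pr(\lambda_i\ge\ell)=qB^{1-\ell}$ for $1\le\ell\le\Lambda$.
   - If $\lambda_i=0$, let $g_i=0$ where $\bar g_i=0$, and elsewhere let
   $$\ln g_i=\eta\left(\lfloor\eta^{-1}\ln\bar g_i-\theta_i\rfloor+\theta_i+\tfrac12\right).$$
   Locate the steps of $g_i$ by binary search.
   - If $\lambda_i=\ell\ge1$, let $g_i$ be the output of NoisyCompress$(2\gamma_{\ell+1})$. Answer a query $I$ by Estimate$((i,I),\mathcal T_\ell,\gamma_{\ell+1})$, where $\mathcal T_\ell$ consists of $\bot$ and the nodes of functions of level greater than $\ell$.
2. Return $e^{5\alpha}g_1,\dots,e^{5\alpha}g_N$.

We call a function, and each of its nodes, *ordinary* if its level is $0$, and a *hub* otherwise. By Definition 3.1(b), all $g_i$ and $\bar g_i$ are nondecreasing, which justifies the binary searches. A run that meets an undefined operation or exceeds the time bound below is aborted and returns zero functions.

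**Proposition 3.3.** *Suppose that Conditions 1 and 2 hold and all recursions are monotone affine. With probability at least $0.85$, Algorithm 3 returns $e^{10\alpha}$-approximations of all $z_i$. Its running time is*
$$p^{O(1)}\,t_f\,N D^{1/3+o(1)}\alpha^{-1}\log U_z\log U_{\mathcal S}.$$

We analyze a *repaired run*, which has no time limit. Whenever a hub $g_i$ of level $\ell$ fails to be an $e^{\gamma_\ell}$-approximation of $z_i$, the repaired run replaces it by $z_i$. In this run $g$ is always a guide, and $z\le g\le e^\alpha z$ on all hubs.

**Lemma 3.4.** *Fix a node $v$ with $z(v)>0$ and a level $1\le\ell\le\Lambda$. In the repaired run, each of the following holds with probability at least $1-e^{-p}$:*

(a) $|\ln(\bar g(v)/z(v))|\le3\alpha$;

(b) $\mathrm{KL}(v)\le\kappa$;

(c) $\mathrm{len}(v,\mathcal T_\ell)=O(pB^\ell/q)$.

**Proof.** Suppose that for each fixed path $\pi$ from $v$, a random variable $\Phi(\pi)\ge0$ satisfies $\|\Phi(\pi)\|_p\le\beta$. The law of the true path is not random, so Minkowski's inequality gives $\|E^*\Phi\|_p\le\beta$. By Markov's inequality,
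$$\Pr(E^*\Phi>e\beta)\le e^{-p}.\tag{2}$$
It therefore suffices to study fixed paths.

Fix a path $(v_0,\dots,v_k=\bot)$ and an index $t<k$. Let $v_{t+1},\dots,v_{t+n}$ be the maximal, possibly empty, run of ordinary nodes after $v_t$. Then $v_{t+n+1}$ is a hub or the sink. Put
$$s_t=\sum_{r=t+1}^{t+n}\ln\frac{g(v_r)}{\bar g(v_r)},\qquad Y_t=s_t+\ln\frac{g(v_{t+n+1})}{z(v_{t+n+1})},\qquad \Xi_t=e^{|s_t|/\alpha}.$$
Thus $|Y_t|\le|s_t|+\alpha$.

Condition on all levels. The function $\bar g_j$ is determined before $\theta_j$ is drawn, and the path meets each function at most once. The terms of $s_t$ are therefore independent and uniform on $(-\eta/2,\eta/2]$. By Hoeffding's lemma, the conditional expectation of $e^{\pm2ps_t/\alpha}$ is at most $e^{nq/8}$.

Over the choice of levels, $\Pr(nq\ge x)\le e^{-x}$ for $x\ge0$, so $Ee^{nq/8}\le8/7$. Hence
$$E\,\Xi_t^{2p}\le16/7<3.\tag{3}$$

*Part (a).* At every node, $\bar g(u)/z(u)=\sum_{u'}P^*(u,u')g(u')/z(u')$. At an ordinary node $u'$, write $g/z=(g/\bar g)(\bar g/z)$ and expand again. This yields
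$$\bar g(v_t)/z(v_t)=E^*\left[e^{Y_t}\mid v_0,\dots,v_t\right].\tag{4}$$
By Jensen's inequality,
$$\left|\ln\frac{\bar g(v)}{z(v)}\right|\le\ln E^*e^{|Y_0|}\le\alpha+\alpha\ln E^*\Xi_0.$$
By (3), $\|\Xi_0\|_p\le e$. So (2) gives $E^*\Xi_0\le e^2$ with the required probability.

*Part (b).* Let $J$ consist of $0$ and the indices $t<k$ for which $v_t$ is a hub. Multiplying the transition probabilities along the path gives
$$\ln\frac{P^*(\pi)}{P(\pi)}=\sum_{t\in J}\left(\ln\frac{\bar g(v_t)}{z(v_t)}-Y_t\right).$$
Once the algorithm's choices are fixed, membership of $t$ in $J$ is determined by $v_0,\dots,v_t$. Using $\ln y\le y-1$ and (4), we obtain
$$\mathrm{KL}(v)\le E^*\sum_{t\in J}\left(e^{Y_t}-1-Y_t\right)\le e\alpha^2E^*\left[|J|\max_t\Xi_t\right].$$
The last step uses $e^y-1-y\le\alpha^2e^{|y|/\alpha}$, which follows by comparing power series.

On a fixed path, $|J|-1$ is binomial with mean at most $qD=D^{1/3}$. The Chernoff bound shows that $|J|$ has $2p$-norm $O(p+D^{1/3})$. By (3), $\|\max_t\Xi_t\|_{2p}\le(3D)^{1/(2p)}\le e$. The Cauchy–Schwarz inequality and (2) now give (b).

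*Part (c).* For $\ell<\Lambda$, the number of steps that a fixed path takes to reach $\mathcal T_\ell$ is dominated by a geometric variable with mean $B^\ell/q$. Its $p$-norm is $O(pB^\ell/q)$, so (2) applies. For $\ell=\Lambda$, the number of steps is at most $D\le B^\Lambda$. □

**Proof of Proposition 3.3.** We begin with the accuracy. Partition the states where $z_i>0$ into $O(\alpha^{-1}\log U_z)$ intervals, on each of which $z_i$ varies by a factor of at most $e^\alpha$. Let $\mathcal G_i$ be the event that, in the repaired run:

- assertion (a) holds at all endpoints of these intervals;
- for every $\ell$, assertions (b) and (c) hold at all states of $C(z_i,2\gamma_{\ell+1})$ where $z_i>0$.

All these states are fixed in advance. The event $\mathcal G_i$ depends only on the choices made for functions $1,\dots,i-1$.

On $\mathcal G_i$, monotonicity of $\bar g_i$ and $z_i$ gives $e^{-4\alpha}z_i\le\bar g_i\le e^{4\alpha}z_i$ at every state. Whether $i$ is ordinary or a hub, it follows that
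$$e^{-5\alpha}z_i\le g_i\le e^{5\alpha}z_i.\tag{5}$$

Suppose that $\mathcal G_1,\dots,\mathcal G_i$ hold and that $i$ is a hub of level $\ell$. As long as its answers have been accurate, its next query lies in $C(z_i,2\gamma_{\ell+1})$. A zero value is answered exactly. For a positive value Proposition 3.2 applies, because $e^{5\alpha}<2$ and the hubs in $\mathcal T_\ell$ are $e^{\gamma_{\ell+1}}$-approximations. The next answer is thus inaccurate with conditional probability at most $e^{-p}$.

Call it a *failure* if some $\mathcal G_i$ does not hold or some answer is inaccurate. A union bound gives failure probability
$$O\left(N16^\Lambda\alpha^{-1}\log U_z\log U_{\mathcal S}\right)e^{-p}\le0.05.$$
Without a failure, every hub of level $\ell$ is an $e^{14\gamma_{\ell+1}}$-approximation, and $14\gamma_{\ell+1}\le\gamma_\ell$. No repair then takes place, and (5) gives the claimed ratio.

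We now bound the expected work done up to the first failure. Evaluating $\bar g$ or making one move takes $O(pt_f)$ time. By (5), an ordinary function has $O(\eta^{-1}\log U_z)$ steps. It therefore needs $O(pD^{1/3}\alpha^{-1}\log U_z\log U_{\mathcal S})$ evaluations.

Function $i$ is a hub of level $\ell$ with probability at most $qB^{1-\ell}$, independently of $\mathcal G_1,\dots,\mathcal G_i$. In that case:

- it makes $O(16^\ell\alpha^{-1}\log U_z\log U_{\mathcal S})$ queries;
- each query uses $O(p^2\,16^{2\ell}D^{1/3})$ runs of Split;
- each run makes $O(pB^\ell/q)$ moves in expectation.

Multiplying and summing over $\ell$, the expected number of moves per function is
$$O\left(p^3B\,16^{3\Lambda}D^{1/3}\alpha^{-1}\log U_z\log U_{\mathcal S}\right),$$
and $B\,16^{3\Lambda}=D^{o(1)}$. Set the time limit to ten times the resulting bound on the expected work. By Markov's inequality, this lowers the success probability by at most $0.1$. □

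### 3.4 A scheme for direct DPs

We return to arbitrary recursions. Put $\Delta=\lceil D/H\rceil$ and assign function $i$ to *phase*
$$h_i+\lfloor(d_i-1)/\Delta\rfloor\in\{0,\dots,2H-2\}.$$

**Algorithm 4.** Function MixedDP$(\epsilon)$

1. Set $K=(1+\epsilon/3)^{1/(6H)}$.
2. For each phase $s=0,\dots,2H-2$:
   - For each non-affine function of the phase, evaluate $f_i$ on the stored approximations to obtain an oracle $\bar z_i$. Compress it by Proposition 2.1 and store the result.
   - Regard the affine functions of the phase as one DP, with all other functions fixed at their stored approximations. Run AffineDP$(\frac1{10}\ln K)$ on it $\Theta(\log H)$ times, with depth bound $\Delta$ and value bounds $z^{\min}$ and $2z^{\max}$. Store the pointwise medians.
3. Return the stored functions.

**Theorem 3.5.** *For every direct DP, Algorithm 4 returns $(1+\epsilon)$-approximations of all of $z_1,\dots,z_N$ with probability at least $2/3$. Its running time is*
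$$\tilde O\left(t_f\,\frac{NH\lceil D/H\rceil^{1/3+o(1)}}{\epsilon}\log U_z\log U_{\mathcal S}\right).\tag{6}$$
*If every recursion is treated as non-affine, the algorithm is deterministic and takes $\tilde O(t_fND\epsilon^{-1}\log U_z\log U_{\mathcal S})$ time.*

**Proof.** Both terms in the definition of the phase are nondecreasing along a chain, and the first increases at every non-affine function. A non-affine function therefore reads only earlier phases. Along a chain inside one phase both terms are constant, so the chain has at most $\Delta$ members.

Put $L_s=(1+\epsilon/3)K^{3s}$. We show by induction that, unless a median step fails, all functions stored before phase $s$ are nondecreasing $L_s$-approximations. All ratios below are at most $(1+\epsilon/3)^2\le1+\epsilon\le2$.

By Condition 3, the oracle $\bar z_i$ of a non-affine function is an $L_s$-approximation. We use only that it is a $KL_s$-approximation. After compression we have a $K^2L_s$-approximation.

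The affine functions of the phase form a monotone affine DP, since the fixed arguments are nondecreasing. Its coefficients are nonnegative, so its exact solution $y$ satisfies $z\le y\le K^2L_sz$. By Proposition 3.3, each run gives $K$-approximations of all components of $y$ with probability at least $0.85$.

Except with probability $1/(6H)$, a majority of the runs succeed. The medians are then nondecreasing $L_{s+1}$-approximations of $z$. This completes the induction, and the total failure probability is at most $1/3$.

For the running time, note that $\ln K=\Theta(\epsilon/H)$. A non-affine function costs $\tilde O(t_fH\epsilon^{-1}\log U_z\log U_{\mathcal S})$. By Proposition 3.3, the cost per affine function is at most $\Delta^{1/3+o(1)}$ times this bound. Summing gives (6). If no recursion is treated as affine, then $H=D+1$ and no random choice is made. □

When all recursions are affine and one value is wanted, a coarser guide suffices.

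**Theorem 3.6.** *Suppose that Conditions 1 and 2 hold and all recursions are monotone affine. For a given node $v$, a $(1+\epsilon)$-approximation of $z(v)$ can be computed with probability at least $2/3$ in time*
$$\tilde O\left(t_f\,D^{o(1)}\left[ND^{1/3}\log U_z+\left(\frac{ND\log U_z}{\epsilon}\right)^{2/3}\right]\log U_{\mathcal S}\right).$$

**Proof.** Run Algorithm 3 with $\alpha=\min\{1/10,(N\epsilon^2\log U_z/D)^{1/3}\}$ and keep its guide. This is within the stated time. With $\gamma=\epsilon/6$, return $e^\gamma\,$Estimate$(v,\{\bot\},\gamma)$.

With probability at least $0.85$, the run finishes without a failure. Then (5) holds, and a zero value is returned exactly. For $z(v)>0$, Lemma 3.4(b) and Proposition 3.2 show that the answer is an $e^{3\gamma}$-approximation, except with additional probability $2e^{-p}$. We have $e^{3\gamma}\le1+\epsilon$.

The expected number of moves in the last estimate is
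$$\tilde O\left(D+D^{4/3}\alpha^2/\epsilon^2\right)=\tilde O\left(D+(ND\log U_z/\epsilon)^{2/3}\right).$$
Aborting at twenty times this bound leaves success probability above $2/3$. □

### 3.5 An example of a direct DP: stopping at prescribed dates

Consider the recursion
$$z_t(I)=c_t(I)+\sum_{k=1}^{n^*}w_{t,k}(I)\,z_{t-1}(\mathrm{tran}_{t,k}(I)),\qquad t=1,\dots,T.\tag{7}$$
Assume that $z_0,c_t,w_{t,k}\ge0$, and that these functions and the transitions are nondecreasing and given by unit-cost oracles. Then (7) is monotone affine. With constant weights, it describes expected rewards and tail probabilities of a monotone Markov chain.

Now allow the process to be stopped at $H-1\le T$ prescribed dates, for a nonnegative nondecreasing reward $r_t$. Each date adds one non-affine function $\max\{r_t,z_t\}$. Under Condition 2, Theorem 3.5 gives time
$$\tilde O\left(n^*T^{4/3+o(1)}H^{2/3}\epsilon^{-1}\log U_z\log U_{\mathcal S}\right).$$
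The bound of [AH19] has $T^2$ in place of $T^{4/3+o(1)}H^{2/3}$.

Counting knapsack solutions with $n$ items and capacity $C$ is also a case of (7), with $U_z=2^n$. Theorem 3.6 gives time $\tilde O(n^{o(1)}(n^{7/3}+n^2\epsilon^{-2/3})\log C)$. This is worse in $n$ than [JPS26, CMMZ26], but it has a smaller exponent of $1/\epsilon$.

### 3.6 A scheme for indirect DPs

Only one change to Algorithm 4 is needed. For a function satisfying Condition 4(ii), we obtain $\bar z_i$ from the auxiliary routine with $\delta=K-1$ and $\epsilon'=\epsilon/3$.

**Theorem 3.7.** *For every indirect DP, the modified algorithm returns $(1+\epsilon)$-approximations of all functions with probability at least $2/3$. Its running time is (6) plus*
$$\tilde O\left(t_{\bar f}\big(\Theta(\epsilon/H),\epsilon/3\big)\,\frac{NH}{\epsilon}\log U_z\log U_{\mathcal S}\right).$$
*It is deterministic if every recursion is treated as non-affine.*

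**Proof.** Since $L_s\ge1+\epsilon/3$, the auxiliary routine returns a $KL_s$-approximation in phase $s$. This is all that the proof of Theorem 3.5 requires of $\bar z_i$. Each compression calls the routine $O(H\epsilon^{-1}\log U_z\log U_{\mathcal S})$ times. □

### 3.7 An example of an indirect DP: stochastic Bellman equations

Let $z_0$ be given by an oracle, and for $t=1,\dots,T$ let
$$z_t(I)=\min_{x\in\mathcal A_t(I)}E\big[c_t(I,x,\xi_t)+z_{t-1}(\mathrm{tran}_t(I,x,\xi_t))\big].\tag{8}$$
We call (8), or its version with a maximum, a *monotone Bellman equation* if Conditions 1 and 2 hold together with the following:

- each $\xi_t$ has at most $n^*$ values, listed with their probabilities;
- each $\mathcal A_t(I)$ is an ordered set of at most $U_{\mathcal A}$ actions;
- the costs are nonnegative;
- for fixed $I$, each of $c_t$ and $\mathrm{tran}_t$ is monotone in $x$, in a direction that does not depend on $\xi_t$.

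Let $t_c$ bound the time of a cost query, including a query to $z_0$. Let $t_{\rm tran}$ bound the time of a transition query.

**Proposition 3.8.** *A monotone Bellman equation satisfies Condition 4(ii) with*
$$t_{\bar f}(\delta,\epsilon')=O\left(\frac{n^*(t_c\log U_{\mathcal A}+t_{\rm tran})}{\epsilon'}\log\frac{U_z}{\delta}\right).$$

**Proof.** Fix $t$ and $I$. Write $G(x)$ for the expected single-period cost and $Z(x)$ for the expected cost-to-go. Both are monotone. Let $\tilde Z$ be the version of $Z$ computed from the given $L$-approximation.

Take as thresholds $0$ and the numbers $\delta z^{\min}(1+\epsilon')^k$, $k=0,1,\dots$, up to the first one that is at least $z^{\max}$. Let $\hat G$ be $G$ rounded up to a threshold, with value $\infty$ beyond the last. If $G(x)\le z_t(I)$, then
$$\hat G(x)\le(1+\epsilon')G(x)+\delta z_t(I),\tag{9}$$
because $G(x)>0$ then forces $z_t(I)\ge z^{\min}$.

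The function $\hat G$ is constant on $O(\log(U_z/\delta)/\epsilon')$ intervals. Find their endpoints by binary search, and return the best value $\bar z$ of $\hat G+\tilde Z$ at an endpoint. This takes the stated time.

For minimization, $\bar z\ge z_t(I)$ is clear. Let $x^*$ be an optimal action. One endpoint $x'$ of its interval has $Z(x')\le Z(x^*)$. By (9),
$$\bar z\le(1+\epsilon')G(x^*)+\delta z_t(I)+LZ(x^*)\le(1+\delta)\max\{L,1+\epsilon'\}\,z_t(I).$$

For maximization, (9) holds for every action, so every candidate obeys the same upper bound. An endpoint $x'$ of the interval of $x^*$ with $Z(x')\ge Z(x^*)$ gives $\bar z\ge z_t(I)$. □

Equation (8) satisfies Condition 3, and $N=D=T+1$. Theorem 3.7 and Proposition 3.8 therefore give the following.

**Corollary 3.9.** *Every monotone Bellman equation admits a deterministic scheme that computes $(1+\epsilon)$-approximations of all $z_t$ in time*
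$$\tilde O\left(\frac{n^*T^2}{\epsilon^2}(t_c\log U_{\mathcal A}+t_{\rm tran})\log^2U_z\log U_{\mathcal S}\right).$$

Alon and Halman use this equation for economic lot-sizing, batch dispatch, revenue management, lifetime consumption and stochastic growth. These are problems 10 and 15–18 in their Table 1, and all of their bounds carry a factor $T^3$.

### 3.8 Lower bounds

In parts (i) and (ii) below, a query to a node returns its whole list of terms from Definition 3.1(a). This reveals at least as much as an evaluation of $f_i$.

**Theorem 3.10.** *There is a constant $\epsilon_0>0$ such that the following hold for all integers $n,T\ge1$, all $R\ge1$ and all $\epsilon\le\epsilon_0$. In (i) and (ii), the task is to $(1+\epsilon)$-approximate one value of a monotone affine DP with at most two terms per node,*
$$N=D=O(n\log(nR/\epsilon)),\qquad \log U_z=O(R),\qquad \log U_{\mathcal S}=O(\log(nR/\epsilon)).$$

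(i) *A deterministic algorithm needs $\Omega(n^2R/\epsilon)$ queries in the worst case.*

(ii) *If also $\epsilon\le\epsilon_0\sqrt{n/R}$, an algorithm with success probability $2/3$ needs $\Omega((n^2R/\epsilon)^{2/3})$ queries in the worst case.*

(iii) *A deterministic algorithm that $(1+\epsilon)$-approximates the function $z_T$ of a monotone Bellman equation needs $\Omega(T^2/\epsilon^2)$ cost queries in the worst case. This holds even if $n^*=1$ and $U_z,U_{\mathcal S},U_{\mathcal A}=O(T/\epsilon)$.*

The proof is given in Appendix A.

## 4 Concluding remarks and future research

For monotone affine DPs in the oracle model, the optimal exponent of the horizon is $2$ without randomization and $4/3$ with it. We do not know whether randomization helps direct DPs that take a minimum or maximum at every stage. When all values are required, a gap also remains between the factors $R/\epsilon$ and $(R/\epsilon)^{2/3}$ in Table 1. Finally, the constant in the exponent of $2^{O(\sqrt{\log D})}$ is large, and a practical implementation would need to reduce this factor.

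## APPENDIX

## A Proof of Theorem 3.10

### A.1 Affine DPs

Fix $M=2^k$, a number $0<\eta\le1$, and hidden numbers $\sigma_{j,x}\in[-1,1]$ for $1\le j\le n$ and $0\le x<M$. The DP has $n$ rounds of $k+1$ functions each. Round $j$ starts from the single value $y$ produced by the preceding round, initially $y=1$. It computes
$$w_0(x)=e^{\eta x}\left(1+\tfrac\eta4\sigma_{j,x}\right)y,\qquad 0\le x<M,$$
$$w_s(x)=\tfrac12w_{s-1}(2x)+\tfrac12e^{-2^{s-1}\eta}w_{s-1}(2x+1),\qquad 0\le x<M/2^s,\quad 1\le s\le k.$$
All these recursions are monotone affine. For $w_0$, this follows from $e^\eta(1-\eta/4)\ge1+\eta/4$.

By induction, $w_s(x)$ equals $ye^{2^s\eta x}$ times the average of $1+\eta\sigma_{j,x'}/4$ over $2^sx\le x'<2^s(x+1)$. The final value is therefore
$$Z=\prod_{j=1}^n(1+u_j),\qquad u_j=\frac{\eta}{4M}\sum_x\sigma_{j,x}.$$
A query reveals at most one hidden number. In both parts we show that $nM/2$ queries do not suffice.

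*Part (i).* Take $\eta=32\epsilon/n$, a power of two $M\in[R/\eta,2R/\eta)$, and $\sigma_{j,x}\in\{0,1\}$. All values lie in $[1,e^{O(R)}]$.

Answer every query with $\sigma_{j,x}=0$. If the unqueried numbers are all $0$, then $Z=1$. If they are all $1$ and at most $nM/2$ queries were made, then
$$\ln Z\ge\tfrac12\sum_ju_j\ge n\eta/16=2\epsilon.$$
No answer is correct for both instances, and $nM=\Omega(n^2R/\epsilon)$.

*Part (ii).* Let $C$ be a large constant and put $M_0=(R\sqrt n/(C\epsilon))^{2/3}$. Take a power of two $M\in[M_0,2M_0)$ and let $\eta=C\epsilon\sqrt{M/n}$. Then $\eta M\le3R$. If $\epsilon_0\le1/(2C)$, the assumptions on $\epsilon$ give $M_0\ge1$ and $\eta\le1$.

Draw the hidden numbers independently and uniformly from $\{-1,1\}$. Then $E\sum_ju_j^2=C^2\epsilon^2/16$. By the inequalities of Markov and Kolmogorov, except with probability $O(C^2\epsilon)$,
$$\sum_ju_j^2\le\epsilon\qquad\text{and}\qquad\max_r\Big|\sum_{j\le r}u_j\Big|\le1.$$
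We have $|\ln(1+u)-u|\le u^2$ for $|u|\le1/4$. On the above event, all values therefore lie in $[e^{-3},e^{3R+3}]$, so the instance is admissible. Moreover, $|\ln Z-\sum_ju_j|\le\epsilon$.

A correct answer then confines $\sum_ju_j$ to an interval of length $3\epsilon$. Equivalently, it confines the sum of all signs to an interval of length $12\sqrt{nM}/C$.

Fix the algorithm's random choices and condition on the answers to at most $nM/2$ queries. At least $nM/2$ independent signs remain, and their sum takes any given value with probability $O(1/\sqrt{nM})$. The probability that the instance is admissible and the answer is correct is thus
$$O\left(C^2\epsilon+1/C+1/\sqrt{nM}\right).$$
Since $M\ge(C\epsilon)^{-2/3}$, we can choose $C$ and then $\epsilon_0$ so that this is below $1/2$ and the instance is admissible with probability above $0.9$. This rules out success probability $2/3$ on all admissible instances. Finally, $nM=\Omega((n^2R/\epsilon)^{2/3})$. □

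### A.2 Bellman equations

*Part (iii).* Let $A=\lfloor1/(6\epsilon)\rfloor$. Use the states $\mathcal S_t=\{tA,\dots,2TA\}$ and the actions $\{0,\dots,A\}$, with
$$z_0(I)=I,\qquad \mathrm{tran}_t(I,x)=I-x,\qquad c_t(I,x)=x+1-\sigma(t,I,x).$$
Here $\sigma\in\{0,1\}$ marks certain triples, all with $x\ge1$. The costs are nonnegative and nondecreasing in $x$. We have $z_t(I)=I+t-\Gamma_t(I)$, where $\Gamma_t(I)$ is the largest number of marks on a trajectory from $(t,I)$. All values are integers in $[0,3TA]$.

To verify Condition 1, take a best trajectory from $I+1$. If it has no positive action, it has no mark. Otherwise copy its actions from $I$, reducing the first positive one by $1$. The two trajectories merge after that step, and at most one mark is lost. Hence $\Gamma_t(I+1)\le\Gamma_t(I)+1$, so $z_t$ is nondecreasing.

Run the algorithm on the unmarked instance, and suppose that it queries at most $T^2A^2/2$ triples. Choose a start state uniformly from $\mathcal S_T$, and choose the actions independently and uniformly from $\{1,\dots,A\}$. Any given triple is used with probability at most $1/(TA^2)$. Some trajectory therefore contains at least $T/2$ unqueried triples.

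Marking those triples does not change the algorithm's output. It lowers $z_T$ at the start state by at least $T/2$, from a value of at most $3TA$. The two values differ by a factor greater than $1+1/(6A)\ge1+\epsilon$, so the output is wrong for one of the two instances. □
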